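\documentclass[aoas]{imsart}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[authoryear]{natbib}
\usepackage{booktabs}

\startlocaldefs
\renewcommand*{\P}{\mathbb{P}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Delayed Estimation of Infectious Disease Prevalence under Repeated Testing with Unrecorded Symptoms and Test Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Repeated Testing with Unrecorded Symptoms and Test Avoidance}

\begin{abstract}
Horvitz--Thompson estimators of prevalence under repeated testing learn their weights by assuming that infection affects the timing of tests only through recorded symptoms. We show that this assumption can be dropped at the price of a delay, and we determine that price. Infected individuals may advance, postpone or avoid tests in any way, and no transmission model is used. We assume that testing schedules in the absence of infection are independent draws from an unknown law and do not influence the epidemic, that contact-tracing tests are labeled and additional, and that tests have known sensitivity and no false positives. We also assume a closed population with no undetected recoveries, at least half of which remains uninfected. Under max-gap and once-per-period mandates with a positivity condition, the minimax root mean squared error after $\Delta$ further days of testing has order $\sqrt{a/M}+a\rho^{\Delta}$. Here $M$ is the population size, $a$ bounds the prevalence, and $\rho<1$ is explicit. A simple averaging recursion attains this rate. For perfect tests we also find the rate without a mandate. If contact-tracing tests are unlabeled, then under max-gap or voluntary testing no delay reduces the minimax error below order $a$.
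\end{abstract}
\end{frontmatter}

\section{Introduction}

During the COVID-19 pandemic, many universities and employers tested all of their members repeatedly and isolated those found positive. The records of these programs were also used to judge how many people were infectious. \citet{schnell2024} showed that the test-positive rate can be badly biased for this purpose, and proposed an estimator of Horvitz--Thompson (HT) type \citep{horvitz1952}. \citet{lee2026} interpreted its weights through a counterfactual world without infection and extended it to symptomatic testing and contact tracing. \citet{lee2026k} improved its precision by smoothing over time.

When individuals choose their own test dates, as students did at The Ohio State University (OSU), the weights must be estimated. Existing methods use the waiting time from a negative test to the next test, pooling those who were infected in the meantime with those who were not. This requires that infection change the timing of tests only through symptoms that are recorded, which is the content of the \textit{exclusion restriction} and \textit{observability} criteria of \citet{lee2026}. A student who takes the weekly test early because of an unreported sore throat violates these criteria. So does a student who suspects infection and waits until Friday to put off isolation. Such self-selection is a known obstacle in studies of disease processes \citep{gruger1991}. It is usually addressed with a model for the dependence \citep{finkelstein2002,lange2015} or with an external random sample \citep{nicholson2022}.

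We show that neither is needed if the estimate can wait. We retain exchangeability of the counterfactual schedules and the other conditions of Section~\ref{sec:assumptions}, but assume nothing about when, or whether, infected individuals are tested. The counterfactual testing probability on a given day can then be recovered from the tests that Well individuals take \emph{later}. For max-gap and once-per-period mandates with positivity, we prove that the minimax error after $\Delta$ further days has order
\[
\sqrt{a/M}+a\rho^{\Delta},
\]
where $M$ is the population size, $a$ bounds the prevalence, and $\rho<1$ is determined by the positivity constant. The first term is the error of a random survey of a fixed fraction of the population. Thus a delay logarithmic in $aM$ is necessary and sufficient to match such a survey up to a constant. With no delay, no estimator improves on reporting zero by more than a constant factor in the worst case. Contact tracing behaves differently from symptomatic testing: in the max-gap and voluntary regimens, no delay compensates for losing its labels.

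The closest earlier ideas come from capture--recapture, with a negative test as a capture and infection as death. \citet{cormack1964}, \citet{jolly1965}, \citet{seber1965} and \citet{manly1968} learn capture probabilities from animals seen later, assuming that captures on different occasions are independent. Mandated testing is far from independent across days. Unequal catchability and trap dependence bias the classical estimators \citep{carothers1973,pradel1993}, and richer models can be parameter redundant \citep{gimenez2003}. Our estimator instead uses repeated averaging, a device also used to count the nodes of a computer network \citep{jelasity2005}. Our lower bounds use the $h$-transform of \citet{doob1957}. To our knowledge, neither the estimator nor the minimax rate has been obtained for an unknown observation process with arbitrary memory and calendar dependence.

Section~\ref{sec:formulation} gives the model. Section~\ref{sec:estimator} constructs the estimator and bounds its error, and Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:ci} provides confidence intervals for perfect tests under a mandate, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

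\section{Formulation}
\label{sec:formulation}

We follow $M$ individuals on days $0,\ldots,T$. All are Well and tested on day $0$. Let $X_i\in\{1,2,\ldots,\infty\}$ be the first day on which individual $i$ is infectious. As in \citet{lee2026}, $W_i(s)$, $I_i(s)$ and $R_i(s)$ indicate the Well, Infectious and Removed states, and a subscript $+$ denotes a sum over individuals. The target is $I_+(t)$ for a day $1\le t\le T$, and $\Delta=T-t$ is the \textit{delay}. Dividing by the observed number $M-R_+(t)$ gives prevalence in the nonremoved population.

A test ordered by contact tracers is a \textit{tracing test}. Every other test is \textit{ordinary}, whether scheduled or prompted by symptoms, and its reason is not recorded. Let $D_i(s)$ indicate an ordinary test and $Y_i(s)$ a positive result. A test that serves both purposes counts as ordinary. The data consist of the dates, kinds and results of all tests through day $T$.

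Let $U_i(s)$ indicate that $i$ would have an ordinary test on day $s$ if never infected, with $U_i(0)=1$. We call $U_i=(U_i(s))_{s\ge0}$ the \textit{counterfactual schedule}. We drop the index $i$ for a generic schedule and write $\|\cdot\|$ for the $L^2$ norm of a random variable. Table~\ref{tab:notation} defines the remaining notation.

\begin{table}[t]
\centering
\caption{Notation for testing histories.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Definition}\\
\midrule
$L_i(s)$ & Last day $u\le s$ with $D_i(u)=1$ (observed).\\
$Z_i(s)$ & Last day $u\le s$ with $U_i(u)=1$ (counterfactual).\\
$\pi_s$ & Counterfactual testing probability $\P[U(s)=1]$.\\
$B(s,u)$ & Law of the previous test day, $\P[Z(s-1)=u\mid U(s)=1]$.\\
$K_s(u,v)$ & $\P[Z(s)=v\mid Z(s-1)=u]$, for $u$ in the support of $Z(s-1)$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions}
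\label{sec:assumptions}

\begin{asm}[States and test results]
\label{asm:states}
Individual $i$ is Well before day $X_i$, Infectious from day $X_i$ through the day of the first positive test, and Removed afterward. A test on day $s$ is positive if and only if $I_i(s)F_i(s)=1$. The $F_i(s)$ are independent Bernoulli variables with known mean $\eta\in(0,1]$.
\end{asm}

There are therefore no undetected recoveries, no false positives and no clearances. Let $\xi$ collect all remaining randomness, such as contacts, susceptibilities, symptoms and attitudes toward isolation.

\begin{asm}[Exchangeability and consistency]
\label{asm:exch}
The schedules $U_1,\ldots,U_M$ are independent with a common unknown law $P$. The schedules, the array $F$ and $\xi$ are mutually independent. For $s<X_i$, $D_i(s)=U_i(s)$.
\end{asm}

\begin{asm}[Uninfected schedules do not drive the epidemic]
\label{asm:dyn}
The set $\{i:X_i=s\}$ is a function of $\xi$ and of the tuples $(j,X_j,U_j,F_j(1),\ldots,F_j(s-1))$ with $X_j<s$. We write $\mathcal G_s$ for the $\sigma$-field these variables generate. Tracing tests on day $s$, and ordinary tests of Infectious individuals on day $s$, are assigned by arbitrary functions of $\xi$, the schedules, and the values of $F$ before day $s$.
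\end{asm}

Assumption~\ref{asm:dyn} permits any contact network and any effect of isolation on transmission. It does not require infected individuals to follow their schedules or to return at all. Assumption~\ref{asm:exch} implies that tracing tests do not displace the ordinary tests of Well individuals. Tests that Well individuals take for unrelated symptoms are part of $U_i$.

\begin{asm}[Size of the epidemic]
\label{asm:size}
For a number $a\in[1/M,1]$, we have $\|I_+(s)\|\le aM$ for $t\le s\le T$, and $\P[W_+(T)<M/2]\le a/M$.
\end{asm}

\begin{asm}[Overlap]
\label{asm:overlap}
There are constants $m\le\infty$, $p>0$, $\kappa\ge1$ and $\rho\in(0,1)$ with the following properties. Consecutive tests of $U$ are at most $m$ days apart, with $m$ known, and $\pi_s\ge p$ for all $s$. For all $r\le s$ and every signed measure $\mu$ of total mass zero on the support of $Z(r)$,
\[
|\mu K_{r+1}\cdots K_s|_1\le \kappa\rho^{s-r}|\mu|_1 .
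\]
\end{asm}

Overlap says that groups last tested on different days soon share test days. It involves only consecutive test dates. The schedule itself need not be Markov, stationary or mixing.

\subsection{Testing Regimens}
\label{sec:regimens}

Fix $\epsilon\in(0,1)$. We study three classes of laws $P$.
\begin{itemize}
\item \textit{Voluntary testing:} $\P[U(s)=1\mid U(0),\ldots,U(s-1)]\ge\epsilon$ for all $s$. Put $m=\infty$ and $\rho=1-\epsilon$.
\item \textit{Max-gap mandate:} the same condition holds, and consecutive tests are at most $m$ days apart, where $2\le m<\infty$. Put $\rho=1-\epsilon$.
\item \textit{Once-per-period mandate:} days $1,2,\ldots$ form periods of $k\ge2$ days, each containing at least one test. Given the earlier periods, the first test of a period falls on each of its days with probability at least $\epsilon/k$. Put $m=2k-1$ and $\rho=(1-\epsilon)^{1/k}$.
\end{itemize}
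Each class satisfies Assumption~\ref{asm:overlap} with the stated $m$ and $\rho$ (Lemma~\ref{lem:classes}). The OSU mandate was of the third type, with five testing days per period.

\section{Repeated Testing without an Exclusion Restriction}
\label{sec:estimator}

\subsection{Bias of Weights Based on the Next Test}

If $\pi_t$ is known, the HT estimator of $W_+(t)$ is unbiased however infected individuals behave. The difficulty is to estimate $\pi_t$. Suppose that tests are perfect, no symptoms are reported, and nobody is infected before day $t$. With empirical proportions, the recursion in Corollary~1 of \citet{lee2026} returns the proportion of the population tested on day $t$. The resulting estimate of prevalence is then the test-positive rate. If a fraction $q$ becomes infectious on day $t$ and is tested with probability $\pi'$, the estimate converges to
\[
\frac{q\pi'}{q\pi'+(1-q)\pi_t}.
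\]
At low prevalence, doubling or halving the testing rate of infected individuals nearly doubles or halves the estimate.

\subsection{Computing Testing Probabilities from Later Tests}

Among individuals who are Well at a test, the date of the \emph{previous} test is unaffected by infection. For $\max(0,s-m)\le u<s$, define
\begin{equation}
n(u,s)=\sum_i D_i(s)\Big\{1-\frac{Y_i(s)}{\eta}\Big\}\Ind\{L_i(s-1)=u\},
\qquad n(s)=\sum_u n(u,s).
\end{equation}
With perfect tests, $n(u,s)$ counts individuals with consecutive negative ordinary tests on days $u$ and $s$. Define scores by
\begin{equation}
\label{eq:scores}
c_u=0\quad(u<t),\qquad c_t=1,\qquad c_s=\sum_u B(s,u)c_u\quad(s>t).
\end{equation}

\begin{thm}[Recovery of the testing probability]
\label{thm:ident}
Suppose that Assumptions~\ref{asm:states}--\ref{asm:dyn} and~\ref{asm:overlap} hold and that $\E W_+(T)>0$. Then for $1\le s\le T$,
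\[
B(s,u)=\frac{\E\, n(u,s)}{\E\, n(s)},\qquad \E W_+(s)=\frac{\E\, n(s)}{\pi_s}.
\]
In particular, $c_t,\ldots,c_T$ are identified. Moreover, for every $s\ge t$,
\begin{equation}
\label{eq:conserve}
\E\, c_{Z(s)}=\pi_t,\qquad |c_s-\pi_t|\le\frac{\kappa}{2p}\,\rho^{s-t}.
\end{equation}
\end{thm}

To see the idea, give one token to each Well individual tested on day $t$. On each later day, let the Well individuals who are tested pool their tokens and share them equally. Pooling preserves the average holding among the Well. Infection preserves it in expectation, because those who become infected are not selected by their test dates. The holdings gradually equalize at their initial average, $\pi_t$. This common value can be read from anyone who tests negative, without knowing who else is still Well.

\subsection{Horvitz--Thompson Estimator}

Define $\hat c_s$ by \eqref{eq:scores} with $B(s,u)$ replaced by $\hat B(s,u)=n(u,s)/n(s)$. If $m<\infty$, let $\hat\pi_t$ be the average of $\hat c_{L_i(T)}$ over individuals with $R_i(T)=0$ and $L_i(T)>T-m$. If $m=\infty$, let $\hat\pi_t=\hat c_T$. Division by zero returns zero. Set
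\begin{equation}
\tilde W(t)=\frac{n(t)}{\hat\pi_t},\qquad \hat I(t)=M-R_+(t)-\hat W(t),
\end{equation}
where $\hat W(t)$ is $\tilde W(t)$ truncated to $[0,M-R_+(t)]$. The estimator uses no symptom or tracing strata, and does not require $a$, $p$, $\kappa$ or $\rho$.

\begin{thm}[Error of the delayed estimator]
\label{thm:upper}
Suppose that Assumptions~\ref{asm:states}--\ref{asm:size} hold and that $\Delta\le M$.
\begin{enumerate}
\item[(a)] Under overlap (Assumption~\ref{asm:overlap}) with $m<\infty$,
\[
M^{-1}\|\hat I(t)-I_+(t)\|\le C\big(\sqrt{a/M}+a\rho^\Delta\big),
\]
where $C$ depends only on $m,p,\kappa,\rho$ and $\eta$.
\item[(b)] Under voluntary testing with $\eta=1$,
\[
M^{-1}\|\hat I(t)-I_+(t)\|\le C\big(\sqrt{a/M}+\rho^\Delta\big),
\]
where $C$ depends only on $\epsilon$.
\end{enumerate}
\end{thm}

The full proof is in the Appendix. Each $\hat B(s,u)$ has sampling error of order $M^{-1/2}$, which exceeds $\sqrt{a/M}$ when prevalence is low. These errors cancel because pooling conserves tokens exactly in the sample. The noise that remains comes from infected individuals, and its effect decays geometrically with the time since day $t$.

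\section{The Necessary Delay and the Role of Contact Tracing}
\label{sec:limits}

\subsection{Minimax Error}

For each class in Section~\ref{sec:regimens}, let
\[
\mathcal R=\inf_{\hat I}\,\sup\, M^{-1}\|\hat I-I_+(t)\|.
\]
The infimum is over all functions of the data through day $T$. The supremum is over all $P$ in the class and all processes satisfying Assumptions~\ref{asm:states}--\ref{asm:size}.

\begin{thm}[Minimax error as a function of delay]
\label{thm:minimax}
Let $M,t\ge1$, $\Delta\ge0$ and $a\in[1/M,1]$. Under a max-gap or once-per-period mandate, with any known $\eta\in(0,1]$,
\begin{equation}
\mathcal R\asymp\sqrt{a/M}+a\rho^\Delta .
\end{equation}
Under voluntary testing with $\eta=1$,
\begin{equation}
\mathcal R\asymp\sqrt{a/M}+\min(a,\rho^\Delta).
\end{equation}
The implied constants depend only on $\epsilon$, $\eta$ and, under a mandate, $m$.
\end{thm}

Under either mandate, $\mathcal R=O(\sqrt{a/M})$ therefore holds if and only if
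\[
\Delta\ge\frac{\log(aM)}{2\log(1/\rho)}-O(1).
\]
The lower bounds use independent individuals and no tracing. Under a mandate they hold even if every infected individual complies with it. The second term in each rate is a failure of identification: we construct two schedule laws and two incidence curves that produce exactly the same distribution of records through day $T$. Theorem~\ref{thm:upper} limits how far back from day $T$ any such ambiguity can reach.

\subsection{Unlabeled Contact Tracing}

Symptoms of infection change testing only after onset. Contact tracing can also increase testing shortly \emph{before} onset, which distorts the histories of Well individuals on which the estimator relies. No other estimator avoids this problem.

\begin{thm}[Tracing labels cannot be dropped]
\label{thm:tracing}
Suppose that the records show only the dates and results of tests, without distinguishing tracing tests from ordinary tests. Under voluntary testing or a max-gap mandate, $\mathcal R\ge(1-\epsilon)a/64$ for every delay $\Delta$. This holds even if $P$ is known and infected individuals follow their counterfactual schedules until removal.
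\end{thm}

\section{Confidence Intervals}
\label{sec:ci}

For perfect tests, the error has a variance of Greenwood type. Let $V_s=\Var(c_{Z(s)})$. Let $\hat w_s=\max\{1/2,\hat W(s)/M\}$, where $\hat W(s)$ is the estimator for target day $s$.

\begin{thm}[Asymptotic normality]
\label{thm:clt}
Suppose that Assumptions~\ref{asm:states}--\ref{asm:dyn} and~\ref{asm:overlap} hold, with $\eta=1$, $m<\infty$, and $P$ and $t$ fixed. Let $M\to\infty$ with $\Delta\le M$, $\sqrt M\rho^\Delta\to0$ and $\P[W_+(T)<M/2]\to0$. Suppose that $W_+(s)/M$ converges in probability to a constant $w_s$ for each $s$. Then $M^{-1/2}\{\tilde W(t)-W_+(t)\}$ converges in law to $N(0,\sigma^2)$, where
\begin{equation}
\label{eq:variance}
\sigma^2=\frac{w_t^2}{\pi_t^2}\sum_{s>t}V_{s-1}\Big(\frac1{w_s}-\frac1{w_{s-1}}\Big).
\end{equation}
A consistent estimator of $\sigma^2$ is
\[
\hat\sigma^2=\frac{\hat w_t^2}{\hat\pi_t^2}\sum_{s=t+1}^T\Big(\frac1{\hat w_s}-\frac1{\hat w_t}\Big)\frac{1}{M\hat w_s}\sum_u n(u,s)(\hat c_u-\hat c_s)^2 .
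\]
\end{thm}

If $\sigma>0$, then $M-R_+(t)-\tilde W(t)\pm1.96\,\hat\sigma\sqrt M$ is an asymptotic 95\% interval for the realized count $I_+(t)$.

For a sense of scale, suppose that Well individuals choose one of five days uniformly and independently each week, and that $t$ is a Wednesday. The nonzero values of $V_{s-1}/\pi_t^2$ are $4,4,4,3.2,2.4,1.6,0.8$, with sum $20$. If $w_t$ is near one and daily incidence is $0.5\%$, then $\sigma^2\approx0.1$. At the OSU population size of $11{,}335$, the standard error of prevalence is about $0.30$ percentage points. A simple random sample of one fifth of that population, at $2\%$ prevalence, has standard error $0.26$ percentage points.

\section{Discussion}
\label{sec:discussion}

Under our assumptions, symptom records and the exclusion restriction affect how soon prevalence can be estimated, but a program can reach the error rate of a random survey without them. A program could issue a provisional estimate by the method of \citet{lee2026} and revise it with the delayed estimator. A persistent difference between the two would indicate a violated assumption, such as unrecorded self-selection.

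Our model is broader than that of \citet{lee2026} for infected individuals, but narrower in other respects. We exclude false positives and clearance, and we do not let the schedules of Well individuals respond to tracing. We also require those schedules, including tests for unrelated symptoms, to be independent of infection risk. The constants in Theorem~\ref{thm:minimax} are not optimized, and the voluntary rate is proved only for perfect tests. We have not evaluated the estimator by simulation or on the OSU data. Extensions to re-entry, and to tracing tests that reset the schedule, remain open.

\begin{appendix}

\section{Preliminary Lemmas and Proof of Theorem~\ref{thm:ident}}

\begin{lemma}
\label{lem:iid}
Given $\mathcal G_s$, the schedules of the individuals with $X_i\ge s$ are independent with law $P$.
\end{lemma}

\begin{proof}
Fix a set $\mathsf A$ of individuals. Run the recursion for onsets in Assumption~\ref{asm:dyn} a second time, with $(U_i,F_i)$ replaced by fixed values for $i\in\mathsf A$. The two runs have the same onsets up to and including the first day on which a member of $\mathsf A$ has an onset. Hence the event $\{i:X_i\ge s\}=\mathsf A$, and the variables generating $\mathcal G_s$ on that event, are functions of $\xi$ and $(U_j,F_j)_{j\notin\mathsf A}$. These are independent of $(U_i)_{i\in\mathsf A}$.
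\end{proof}

\begin{lemma}
\label{lem:classes}
Each class in Section~\ref{sec:regimens} satisfies Assumption~\ref{asm:overlap}, with $p$ and $\kappa$ depending only on $\epsilon$ and $k$.
\end{lemma}

\begin{proof}
A stochastic matrix whose rows share a common component of mass $\epsilon$ contracts measures of total mass zero by the factor $1-\epsilon$. In the first two classes $K_s(u,s)\ge\epsilon$ for every $u$, so we may take $p=\epsilon$ and $\kappa=1$.

In the third class, start the Markov chain with kernels $K_s$ from state $u$ at the end $r$ of a period. Its probability of staying at $u$ through day $s$ telescopes to $\P[Z(s)=u\mid Z(r)=u]$. Its first jump therefore falls on each day of the next period with probability at least $\epsilon/k$. After that jump its evolution does not depend on $u$. Thus the product of the kernels over a period contracts by $1-\epsilon$. An interval of $\ell$ days contains at least $\ell/k-2$ complete periods, so we may take $p=\epsilon/k$ and $\kappa=(1-\epsilon)^{-2}$.
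\end{proof}

\begin{lemma}
\label{lem:average}
Under Assumption~\ref{asm:overlap}, take any numbers $g_u$, $u\le r$, and put $g_s=\sum_uB(s,u)g_u$ for $s>r$. Let $\bar g=\E g_{Z(r)}$. Then for $s\ge r$,
\[
\E g_{Z(s)}=\bar g,\qquad |g_s-\bar g|\le p^{-1}\kappa\rho^{s-r}\,\E|g_{Z(r)}-\bar g| .
\]
\end{lemma}

\begin{proof}
Let $\mu_s(v)=\P[Z(s)=v](g_v-\bar g)$. We claim that $\mu_s=\mu_{s-1}K_s$ for $s>r$. At $v<s$ this holds because $Z(s)=v$ implies $Z(s-1)=v$. At $v=s$ it is the recursion for $g_s$, since $\pi_sB(s,u)=\P[Z(s-1)=u]K_s(u,s)$. Hence $\mu_s$ has total mass zero, and $\pi_s|g_s-\bar g|\le|\mu_s|_1\le\kappa\rho^{s-r}|\mu_r|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Write $n(u,s)=n^0(u,s)+\zeta(u,s)$, where
\begin{align*}
n^0(u,s)&=\sum_iW_i(s)U_i(s)\Ind\{Z_i(s-1)=u\},\\
\zeta(u,s)&=\sum_iI_i(s)D_i(s)\Ind\{L_i(s-1)=u\}\{1-F_i(s)/\eta\}.
\end{align*}
The indicators $W_i(s)$ are $\mathcal G_s$-measurable. By Lemma~\ref{lem:iid}, given $\mathcal G_s$, the count $n^0(u,s)$ is binomial with parameters $W_+(s)$ and $\pi_sB(s,u)$. Given $\xi$, the schedules and the values of $F$ before day $s$, the variable $\zeta(u,s)$ is a sum of at most $I_+(s)$ independent centered terms. Each has range $1/\eta$ or less and variance $(1-\eta)/\eta$. Hence $\E\,n(u,s)=\E W_+(s)\,\pi_sB(s,u)$, which gives the first two identities. Lemma~\ref{lem:average} with $r=t$ gives \eqref{eq:conserve}, because $c_{Z(t)}=U(t)$ and $\E|U(t)-\pi_t|\le1/2$.
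\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Constants $C$ depend only on the parameters listed in the theorem. The error is at most $M$ and $aM\ge1$, so we may assume that $M$ is large. We use $1/M\le\sqrt{a/M}$ throughout. An event of probability at most $Ca/M$ contributes at most $C\sqrt{a/M}$ to the normalized error and may be discarded.

\subsection{Conservation in the Sample}

Let $N_s=W_+(s-1)-W_+(s)$, so that $N_s\le I_+(s)$. When $W_+(s)>0$, define the unobserved average score
\[
\bar c_s=\frac1{W_+(s)}\sum_iW_i(s)\,\hat c_{Z_i(s)} .
\]
Then $W_+(t)\bar c_t=\sum_un^0(u,t)$. If $\bar c_t\ge p_0>0$, then
\begin{equation}
\label{eq:ratio}
|\hat I(t)-I_+(t)|\le\frac2{p_0}\Big\{\Big|\sum_u\zeta(u,t)\Big|+M|\hat\pi_t-\bar c_t|\Big\}.
\end{equation}
Indeed, if $|\hat\pi_t-\bar c_t|>p_0/2$, the right side exceeds $M$. Otherwise $\hat\pi_t\ge p_0/2$ and
$\hat\pi_t\{\tilde W(t)-W_+(t)\}=\sum_u\zeta(u,t)+W_+(t)(\bar c_t-\hat\pi_t)$, while truncation cannot increase the error.

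For $s>t$ define
\[
\chi(u,s)=\sum_i\Big\{W_i(s)-\frac{W_+(s)}{W_+(s-1)}W_i(s-1)\Big\}\Ind\{Z_i(s-1)=u\}.
\]
The coefficients in braces are $\mathcal G_s$-measurable, vanish unless $X_i\ge s$, and sum to zero. Their squares sum to $N_sW_+(s)/W_+(s-1)\le N_s$. By Lemma~\ref{lem:iid}, Assumption~\ref{asm:size} and the description of $\zeta$ above,
\begin{equation}
\label{eq:noise}
\|\chi(u,s)\|^2\le aM\quad(t<s\le T),\qquad\|\zeta(u,s)\|^2\le aM/\eta\quad(t\le s\le T).
\end{equation}
Separating the effects of infection and pooling on day $s$ gives
\[
W_+(s)(\bar c_s-\bar c_{s-1})=\sum_u\chi(u,s)\hat c_u+\sum_un^0(u,s)(\hat c_s-\hat c_u).
\]
Now $\sum_u\chi(u,s)=0$. If $n(s)\ne0$, also $\sum_un(u,s)(\hat c_s-\hat c_u)=0$. Therefore
\begin{equation}
\label{eq:key}
\bar c_s-\bar c_{s-1}=\frac1{W_+(s)}\sum_u\{\chi(u,s)+\zeta(u,s)\}(\hat c_u-\hat c_s).
\end{equation}

\subsection{Part (a)}

Let $\mathcal E$ be the event that $W_+(T)\ge M/2$ and that, for all $t\le s\le T$ and all $u$,
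\[
|n^0(u,s)-W_+(s)\pi_sB(s,u)|\le M^{2/3},\qquad|\zeta(u,s)|\le M^{2/3}.
\]
There are at most $m(M+1)$ pairs $(u,s)$. By Hoeffding's inequality,
\[
\P[\mathcal E^c]\le \P[W_+(T)<M/2]+4m(M+1)e^{-2\eta^2M^{1/3}}\le Ca/M .
\]
On $\mathcal E$ we have $n(s)>0$, $\bar c_t\ge p/2$ and $\sum_u|\hat B(s,u)-B(s,u)|\le CM^{-1/3}$.

We next show that the estimated scores equalize on $\mathcal E$. Let $v_s=(\hat c_s,\ldots,\hat c_{s-m+1})^\top$, with zeros at negative indices. Let $\osc(v)$ be the largest entry of $v$ minus the smallest. Then $v_s=\hat\Lambda_sv_{s-1}$, where $\hat\Lambda_s$ computes the first entry using $\hat B(s,\cdot)$ and shifts the other entries. Define $\Lambda_s$ in the same way from $B$. For every vector $v$,
\[
\osc(\Lambda_s\cdots\Lambda_{r+1}v)\le C\rho^{s-r}\osc(v),\qquad
\osc\{(\hat\Lambda_s-\Lambda_s)v\}\le CM^{-1/3}\osc(v).
\]
The first bound follows from Lemma~\ref{lem:average} if $s-r\ge m$, and otherwise from the fact that averaging cannot increase oscillation. The second holds because $\hat B(s,\cdot)$ and $B(s,\cdot)$ both sum to one. Expand
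\[
v_s=\Lambda_s\cdots\Lambda_{t+1}v_t+\sum_{r=t+1}^s\Lambda_s\cdots\Lambda_{r+1}(\hat\Lambda_r-\Lambda_r)v_{r-1}.
\]
Then $x_s=\rho^{-(s-t)}\osc(v_s)$ satisfies $x_s\le C+CM^{-1/3}\sum_{r=t}^{s-1}x_r$. By induction,
\begin{equation}
\label{eq:osc}
\osc(v_s)\le C\tilde\rho^{\,s-t},\qquad \tilde\rho=\rho(1+CM^{-1/3})\le(1+\rho)/2 .
\end{equation}
Considering $\Delta\le M^{1/3}$ and $\Delta>M^{1/3}$ separately shows that $\tilde\rho^{\,\Delta}\le C(\rho^\Delta+1/M)$.

For $s-m\le u<s$ we have $|\hat c_u-\hat c_s|\le C\osc(v_{s-1})$. Thus \eqref{eq:noise}--\eqref{eq:osc} give
\begin{equation}
\label{eq:increment}
\|(\bar c_s-\bar c_{s-1})\Ind_{\mathcal E}\|\le C\tilde\rho^{\,s-t}\sqrt{a/M}.
\end{equation}
The average defining $\hat\pi_t$ includes everyone who is Well on day $T$ and at most $I_+(T)$ others. Every score in it is an entry of $v_T$. Hence $|\hat\pi_t-\bar c_T|\le\osc(v_T)I_+(T)/W_+(T)$, and
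\begin{equation}
\label{eq:terminal}
\|(\hat\pi_t-\bar c_T)\Ind_{\mathcal E}\|\le Ca(\rho^\Delta+1/M).
\end{equation}
Summing \eqref{eq:increment} over $s$, adding \eqref{eq:terminal}, and using \eqref{eq:ratio} and \eqref{eq:noise} proves (a).

\subsection{Part (b)}
\label{app:voluntary}

When $\eta=1$, we have $\zeta=0$, all scores lie in $[0,1]$, and pooling conserves the total score of the Well. If $n(s)=0$, no Well individual receives the score $\hat c_s$. Put
\[
S_s=\sum_iW_i(s)(\hat c_{Z_i(s)}-\bar c_s)^2,\qquad A_s=\sum_iW_i(s)|\hat c_{Z_i(s)}-\bar c_s|,
\]
and $\iota_s=\Ind\{W_+(s)\ge M/2\}$. The indicator $\iota_s$ is $\mathcal G_s$-measurable and nonincreasing in $s$. We work on $\iota_s=1$.

\emph{Infection step.} Let $\mathcal H_s$ be generated by $\mathcal G_s$ and the unordered list of schedules through day $s-1$ of those with $X_i\ge s$. These $\sigma$-fields increase with $s$, and $\hat c_u$ is $\mathcal H_s$-measurable for $u<s$. By Lemma~\ref{lem:iid}, given $\mathcal H_s$, the histories of those with $X_i=s$ are a simple random sample of size $N_s$ from the list. We have
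\begin{equation}
\label{eq:gamma}
\bar c_s-\bar c_{s-1}=-\frac{\Gamma_s}{W_+(s)},\qquad\Gamma_s=\sum_{i:X_i=s}(\hat c_{Z_i(s-1)}-\bar c_{s-1}).
\end{equation}
The variable $\Gamma_s$ is $\mathcal H_{s+1}$-measurable, has mean zero given $\mathcal H_s$, and satisfies
\begin{equation}
\label{eq:srs}
\E[\Gamma_s^2\mid\mathcal H_s]=\frac{N_sW_+(s)\,S_{s-1}}{W_+(s-1)\{W_+(s-1)-1\}}\le\frac{N_sS_{s-1}}{W_+(s-1)}\le S_{s-1}.
\end{equation}
For the $W=W_+(s)$ individuals who remain Well, let $y_i=\hat c_{Z_i(s-1)}-\bar c_s$. Then $\sum y_i=0$, $S':=\sum y_i^2\le S_{s-1}$ and $\sum|y_i|\le A_{s-1}+|\Gamma_s|$.

\emph{Pooling step.} Condition on $\mathcal G_s$ and on all schedules through day $s-1$. Well individuals are tested independently, each with probability at least $\epsilon$. By thinning, the tested set contains a set $\mathsf J$ that includes each Well individual independently with probability exactly $\epsilon$.

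Pooling reduces $S'$ by the sum of squared deviations within the tested set, which is at least that within $\mathsf J$. Given $|\mathsf J|$, the latter has mean at least $(|\mathsf J|-1)S'/(W-1)$. The conditional mean of $S_s$ is therefore at most $\rho S'W/(W-1)\le\rho(1+4/M)S_{s-1}$. Since $S_t\le M$ and $\Delta\le M$,
\begin{equation}
\label{eq:ss}
\E[\iota_sS_s]\le e^4M\rho^{s-t}.
\end{equation}

By the triangle inequality, $A_s\le\sum_{i\notin\mathsf J}|y_i|+|\sum_{i\in\mathsf J}y_i|$. The two sums have conditional means $\rho\sum|y_i|$ and $0$, and conditional variances at most $S'$. With \eqref{eq:srs}, this gives
\[
\|\iota_sA_s\|\le\rho\|\iota_{s-1}A_{s-1}\|+3\big(\E[\iota_{s-1}S_{s-1}]\big)^{1/2}.
\]
Iterating and using \eqref{eq:ss},
\[
\|\iota_TA_T\|\le M\rho^\Delta+C\sqrt M\rho^{\Delta/2}\le C(M\rho^\Delta+1).
\]

\emph{Conclusion.} By \eqref{eq:srs}, \eqref{eq:ss}, the Cauchy--Schwarz inequality and $S_{s-1}\le M$,
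\[
\E[\iota_s\Gamma_s^2]\le(2/M)\|N_s\|\,\|\iota_{s-1}S_{s-1}\|\le CaM\rho^{(s-t)/2}.
\]
Summing \eqref{eq:gamma} gives $\|\iota_T(\bar c_T-\bar c_t)\|\le C\sqrt{a/M}$. Outside an event of probability at most $Ca/M$, we have $\iota_T=1$ and $n(s)\ge\epsilon W_+(s)/2$ for $s=t$ and $s=T$, by Hoeffding's inequality. Then $\bar c_t\ge\epsilon/2$ and $|\hat c_T-\bar c_T|\le A_T/n(T)\le4A_T/(\epsilon M)$. Now \eqref{eq:ratio} proves (b).\qed

\section{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:tracing}}

\subsection{Upper Bounds}

These follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:classes}, and the fact that $\hat I=0$ has normalized error at most $a$. If $\Delta>M$, discard the data after day $t+M$ and use $\rho^M\le C/M$.

\subsection{Reduction for the Lower Bounds}

Take independent individuals with $\P[X_i>s]=w_s$ and no tracing, and let infected individuals never be tested. If $q=1-w_T\le a/16$, then Assumption~\ref{asm:size} holds. Indeed, $\|I_+(s)\|^2\le(Mq)^2+Mq\le(aM)^2$, and Chebyshev's inequality gives $\P[W_+(T)<M/2]\le16q/M$.

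Under a mandate, one may instead let infected individuals test exactly at each deadline. An individual who misses a deadline in the original record is infected by that day. The new record is therefore a randomized function of the original one, by a rule that does not involve $P$ or $w$. Estimating $I_+(t)$ is equivalent to estimating $W_+(t)$, so the bounds below apply to this behavior as well.

We prove the two terms of each lower bound separately.

\subsection{The Term $\sqrt{a/M}$}

Let $P^*$ test on every day except day $t$, and on day $t$ with probability $\epsilon$. It belongs to the voluntary and max-gap classes. For the once-per-period class, use one uniformly chosen day in each period, independently. Let $X_i$ equal $t$ or $t+1$ with probability $a/32$ each, and $\infty$ otherwise.

Reveal all schedules, the set $\{i:X_i<\infty\}$, and $X_i$ for everyone with $U_i(t)=1$. This information determines the data. Given it, each individual with $X_i<\infty$ and $U_i(t)=0$ is infectious on day $t$ independently with probability $1/2$. Every estimator therefore has mean squared error at least $Ma(1-\pi_t)/64$, where $1-\pi_t\ge\min(1-\epsilon,1/2)$.

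\subsection{The Delay Term}

If two models give the same law of the data, every estimator has the same mean under both. Its bias under one of them is then at least half the difference in $\E I_+(t)$.

Call $\mathbf u=(u_0,\ldots,u_s)$ a \textit{test history} if $u_s=1$ and $s\le T$, and write $P(\mathbf u)$ for the probability that the schedule begins with $\mathbf u$. An individual's record begins with $\mathbf u$ with probability $P(\mathbf u)w_s$. These probabilities determine the law of the record: subtracting those of all extensions by one further test gives the probability of $\mathbf u$ followed by no tests. Consequently, if
\begin{equation}
\label{eq:match}
P'(\mathbf u)w'_s=P(\mathbf u)w_s\quad\text{for every test history,}
\end{equation}
where $P$ and $P'$ are in the class and $w_T,w'_T\ge1-a/16$, then $\mathcal R\ge|w_t-w'_t|/2$.

\emph{Voluntary testing.} Let $P$ test independently with probability $\epsilon$ each day, and let $G$ be the event of no test in $[t,T]$. Put $q=\min(a/16,\rho^{\Delta+1})\le P(G)$ and
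\[
P'=\frac{P-qP(\cdot\mid G)}{1-q},\qquad w_s=1,\qquad w'_s=1-q\Ind\{s\ge t\}.
\]
Conditional testing probabilities are unchanged before day $t$ and after day $T$. In between they can only increase, because mass is removed only from continuations without a test. Thus $P'$ is in the class, \eqref{eq:match} holds, and $\mathcal R\ge q/2$.

\emph{Mandates.} It suffices to find $P,P'$ in the class and positive numbers $h_s$, with $h_0=1$, such that for every test history
\begin{equation}
\label{eq:h}
P'(\mathbf u)=P(\mathbf u)h_s,\qquad\sum_{s=1}^T\Big|\log\frac{h_s}{h_{s-1}}\Big|\le\frac a{32},\qquad|h_t-1|\ge C^{-1}a\rho^\Delta .
\end{equation}
Indeed, set $w_s=\exp\{-\sum_{r=1}^s|\log(h_r/h_{r-1})|\}$ and $w'_s=w_s/h_s$. Both sequences are nonincreasing and at least $1-a/16$. They satisfy \eqref{eq:match}, and $|w_t-w'_t|=w'_t|h_t-1|\ge|h_t-1|/2$.

Both constructions use the numbers $e_j=\epsilon+(\epsilon/2)(1-\epsilon)^{J-j+1}$ for $j\le J$. Since $1-e_j=(1-\epsilon)\{1-(\epsilon/2)(1-\epsilon)^{J-j}\}$, and the subtracted terms in braces sum to at most $1/2$,
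\begin{equation}
\label{eq:product}
\tfrac12(1-\epsilon)^{J-j}\le\prod_{l=j+1}^J(1-e_l)\le(1-\epsilon)^{J-j}.
\end{equation}

\emph{Max-gap mandate.} Take $J=T$, and put $e_s=1$ for $s>T$. Under $P$, a test on day $s-1$ is followed by one on day $s$ with probability $e_s$, and otherwise by one on day $s+1$. Let $b=a\epsilon/64$ and
\[
h_{s+1}-h_s=d_s=(-1)^{T-s}b\prod_{l=s+1}^T(1-e_l),\qquad0\le s\le T .
\]
Then $\sum|d_s|\le a/64$, so $h_s\ge1/2$ and the second condition in \eqref{eq:h} holds. The relation $d_{s-1}=-(1-e_s)d_s$ says that
\[
h_{s-1}=e_sh_s+(1-e_s)h_{s+1},\qquad1\le s\le T .
\]
Define $P'$ like $P$, with $e'_s=e_sh_s/h_{s-1}$ for $s\le T$. Then $1-e'_s=(1-e_s)h_{s+1}/h_{s-1}$, and multiplying along a test history gives $P'(\mathbf u)=P(\mathbf u)h_s$. Also
\[
|e'_s-e_s|\le2|d_{s-1}|\le2b\rho^{T-s+1}\le e_s-\epsilon,
\]
so $P'$ is in the class. Finally, the $d_s$ alternate in sign and $|d_{s-1}|\le\rho|d_s|$. By \eqref{eq:product}, $|h_t-1|\ge\epsilon|d_{t-1}|\ge\epsilon b\rho^{\Delta+1}/2$.

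\emph{Once-per-period mandate.} Let $J$ be the period containing $T$. Under $P$ there is one test per period. Its position is uniform in the first period, and independently uniform in periods after $J$. In period $j$ with $2\le j\le J$, it repeats the previous position with probability $1-e_j$ and is otherwise uniform.

Let $f$ be a function of position that equals $1$ at the position of day $t$, equals $-1$ at one other position, and vanishes elsewhere. Put $b=a\epsilon(1-\epsilon)/(128k)$. For day $s$ at position $x$ of period $j\le J$, set
\[
h_s=1+d_jf(x),\qquad d_j=b\prod_{l=j+1}^J(1-e_l).
\]
Since $f$ has mean zero and $d_{j-1}=(1-e_j)d_j$, the conditional mean of $h$ at the next test equals its value at the current test, from day $0$ through period $J$. Multiplying each of these transition probabilities from day $u$ to day $s$ by $h_s/h_u$ thus defines a law $P'$ with $P'(\mathbf u)=P(\mathbf u)h_s$.

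Under $P'$, each transition probability into period $j$, for $2\le j\le J$, is at least
\[
\frac{e_j}{k}\,\frac{1-d_j}{1+d_j}\ge\frac{e_j-2d_j}{k}\ge\frac\epsilon k .
\]
Into the first period it is at least $(1-b)/k\ge\epsilon/k$. So $P'$ is in the class. The sum in \eqref{eq:h} is at most $2\sum_s|\log h_s|\le4kb/\epsilon\le a/32$. Finally, \eqref{eq:product} gives $|h_t-1|\ge(b/2)(1-\epsilon)^{\Delta/k+1}$. This proves Theorem~\ref{thm:minimax}.\qed

\subsection{Proof of Theorem~\ref{thm:tracing}}

Use $P^*$ and independent individuals who follow their schedules until removal. Put $q=a/32$ and consider the following two models, in which all remaining individuals are never infected or traced.
\begin{center}
\begin{tabular}{lll}
\toprule
 & With probability $q$ & With probability $\epsilon q$\\
\midrule
Model 0 & $X_i=t+1$, not traced & $X_i=t$, traced on day $t$\\
Model 1 & $X_i=t$, not traced & $X_i=t+1$, traced on day $t$\\
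\bottomrule
\end{tabular}
\end{center}
Both satisfy Assumption~\ref{asm:size}. In both, an individual is eventually infected and untested on day $t$ with probability $(1-\epsilon)q$. The corresponding probabilities of being tested that day while Well, and while Infectious, are each $\epsilon q$. All of these individuals are infected by day $t+1$, and they are tested on every other day until removal. The unlabeled records therefore have the same law. The values of $\E I_+(t)/M$ are $\epsilon q$ and $q$, so $\mathcal R\ge(1-\epsilon)q/2$.\qed

\section{Proof of Theorem~\ref{thm:clt}}

Here $\P[\mathcal E]\to1$, and \eqref{eq:increment} and \eqref{eq:terminal} hold with $a=1$. For each fixed $r$,
\begin{equation}
\label{eq:tail}
\limsup_{M\to\infty}\|\sqrt M(\hat\pi_t-\bar c_{t+r})\Ind_{\mathcal E}\|\le C\{(1+\rho)/2\}^r .
\end{equation}
For fixed $s$, we have $\hat c_s\to c_s$ in probability. Lemma~\ref{lem:iid} then gives $S_s/W_+(s)\to V_s$ in probability.

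The infection step of Section~\ref{app:voluntary} used only $\eta=1$ and Lemma~\ref{lem:iid}, so it applies here. By \eqref{eq:gamma} and \eqref{eq:srs}, the variance of $\sqrt M(\bar c_s-\bar c_{s-1})$ given $\mathcal H_s$ converges in probability to
\[
\tau_s^2=V_{s-1}(1/w_s-1/w_{s-1}).
\]
The standardized total of a simple random sample of uniformly bounded values is asymptotically normal whenever its variance tends to infinity \citep{hajek1960}. Apply this when $\tau_s>0$, and Chebyshev's inequality when $\tau_s=0$. The conditional characteristic function of $\sqrt M(\bar c_s-\bar c_{s-1})$ given $\mathcal H_s$ then converges in probability to that of $N(0,\tau_s^2)$.

These limits are nonrandom, so successive conditioning shows that any finite number of increments converge jointly to independent normal variables. By \eqref{eq:tail}, $\sqrt M(\hat\pi_t-\bar c_t)$ converges in law to $N(0,\sum_{s>t}\tau_s^2)$. Since $\hat\pi_t\to\pi_t$ and $\tilde W(t)-W_+(t)=W_+(t)(\bar c_t-\hat\pi_t)/\hat\pi_t$, this proves \eqref{eq:variance}.

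The same argument for target day $s$ gives $\hat w_s\to w_s$ in probability. For fixed $s>t$,
\[
\frac1{M\hat w_s}\sum_un(u,s)(\hat c_u-\hat c_s)^2\longrightarrow\E\big[U(s)(c_{Z(s-1)}-c_s)^2\big]=V_{s-1}-V_s
\]
in probability, where the equality is the reduction in variance due to pooling. On $\mathcal E$, the terms of the sum defining $\hat\sigma^2$ are bounded by a summable geometric sequence, by \eqref{eq:osc}. Hence $\hat\sigma^2$ converges in probability to
\[
\frac{w_t^2}{\pi_t^2}\sum_{s>t}\Big(\frac1{w_s}-\frac1{w_t}\Big)(V_{s-1}-V_s).
\]
Since $V_s\to0$ by \eqref{eq:conserve}, summation by parts shows that this equals $\sigma^2$.\qed

\end{appendix}

\end{document}
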